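# AutoSAdam: A Variant of SAdam with Optimal Regret for Unknown Coordinate-wise Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

SAdam attains data-dependent logarithmic regret on strongly convex functions. However, its step size requires the modulus of strong convexity and a gradient bound, and every coordinate pays for the largest gradient and the smallest curvature. We develop a variant, AutoSAdam, that removes both limitations on any compact convex decision set. Suppose coordinate $i$ has unknown curvature $\lambda_i$ and unknown gradient bound $G_i$. With the momentum schedule of SAdam, the regret is at most
$$\sum_{i=1}^d\frac{G_i^2}{2\lambda_i}\big(H_i+\log(1+H_i)\big)+O(1),\qquad H_i\le\log\Big(1+\frac{\|\mathbf g_{1:T,i}\|^2}{G_i^2}\Big).$$
A lower bound for deterministic first-order algorithms matches both the $\log T$ term and the $\log\log T$ term, including their coefficients. In contrast, SAdam can be worse by a factor of order $d$ under every tuning. We also improve the best known leading coefficient for constant momentum, extend the bound of coordinate-wise MetaGrad from boxes to general convex sets, and obtain a data-dependent $O(d/T)$ rate for stochastic optimization.

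## 1 Introduction

In Online Convex Optimization (OCO), a learner picks points $\mathbf x_1,\mathbf x_2,\dots$ from a convex set $\mathcal D\subseteq\mathbb R^d$ and is charged $f_t(\mathbf x_t)$ for a convex loss $f_t$ chosen by an adversary. Its performance is measured by the regret
$$R(T)=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal D}\sum_{t=1}^Tf_t(\mathbf x).$$
Wang et al. (2020a) showed that Adam (Kingma and Ba, 2015) can be modified to exploit strong convexity. Their algorithm, SAdam, has regret $O(\alpha\sum_i\log\|\mathbf g_{1:T,i}\|^2)$ on $\lambda$-strongly convex losses. Here the step-size factor $\alpha$ must be at least of order $G_\infty^2/\lambda$, where $G_\infty$ bounds every entry of every gradient.

This requirement has two costs. The user must know $\lambda$ and $G_\infty$, and a single steep or flat coordinate sets the price for all the others. Can an Adam-type method learn the right factor for each coordinate from gradients alone, even when the constraint couples the coordinates? If so, what does this learning cost?

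We answer both questions. AutoSAdam chooses its step-size factors jointly with the next decision, using the spread of the past iterates in each coordinate. With decaying momentum, its worst-case regret is
$$\sum_{i=1}^d\frac{G_i^2}{2\lambda_i}(\log T+\log\log T)+O(1).$$
We prove that this is minimax optimal for deterministic first-order algorithms up to the additive constant. The lower bound holds even if the learner knows each $G_i$ exactly and each $\lambda_i$ to within one percent.

**Notation.** Vectors are bold, and $x_{t,i}$ is the $i$-th entry of $\mathbf x_t$. We write $\mathbf g_t=\nabla f_t(\mathbf x_t)$, which may be a subgradient, and $\mathbf g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$, and $O(1)$ denotes a quantity bounded independently of $T$.

## 2 Related Work

For known $\lambda$, Online Gradient Descent (OGD) has regret at most $\sum_t\|\mathbf g_t\|^2/(2\lambda t)$ (Hazan et al., 2007), which is minimax optimal (Abernethy et al., 2008). If a curvature $\lambda_i$ is known for each coordinate, rescaling the coordinates gives $\sum_{i,t}g_{t,i}^2/(2\lambda_it)$. This is the benchmark we pursue without that knowledge.

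Adagrad (Duchi et al., 2011) and RMSprop were adapted to strongly convex losses by Mukkamala and Hein (2017). SAdam adds first-order momentum $\hat{\mathbf g}_t$. It takes the step
$$x_{t+1,i}=x_{t,i}-\frac{\alpha\,\hat g_{t,i}}{t\,v_{t,i}+\delta},\qquad v_{t,i}=\beta_{2t}v_{t-1,i}+(1-\beta_{2t})g_{t,i}^2,\tag{1}$$
followed by a weighted projection. For momentum parameters $\beta\nu^{t-1}$, the explicit bound of Wang et al. (2020a) multiplies each $\log\|\mathbf g_{1:T,i}\|^2$ by at least $G_\infty^2/(\lambda(1-\beta)^4)$. The best analysis we know, by Alacaoglu et al. (2020), allows constant momentum $\beta$ and lowers this coefficient to $G_\infty^2/(\lambda(1-\beta))$. Both require $\lambda$ and $G_\infty$.

Universal methods do not need the modulus. Examples are Maler (Wang et al., 2020b) and the strategy of Zhang et al. (2022). The latter inherits the bound of any expert, including SAdam, with an $O(\log\log T)$ overhead. These methods search over a scalar modulus, and a grid over $(\lambda_1,\dots,\lambda_d)$ would have size exponential in $d$. Recent work replaces the ensemble by a single learner (Asgari, 2026; arXiv:2612.49342), to our knowledge also for a scalar modulus.

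The closest coordinate-wise result is MetaGrad (van Erven et al., 2021). Its full-matrix bound implies regret $O(d\sum_i(G_i^2/\lambda_i)\log T)$. Its coordinate version removes the extra factor $d$, but only on boxes, and the authors leave open whether this restriction can be lifted. For one-dimensional stochastic approximation, efficient adaptation to an unknown slope goes back to Lai and Robbins (1979).

We use several existing ideas. Regularizers centered at past iterates come from McMahan and Streeter (2010). Cutkosky and Orabona (2018) use the average iterate to adapt to curvature. Our one-step analysis embeds each coordinate in a plane, in the spirit of conic lifting (Abernethy et al., 2011; Grand-Clément et al., 2026).

## 3 AutoSAdam

We present the algorithm and its regret bounds, followed by the lower bounds and the stochastic rate.

### 3.1 The Algorithm

**Definition 1.** Let $\boldsymbol\lambda\in(0,\infty)^d$. A function $f$ is $\boldsymbol\lambda$-strongly convex if, for all $\mathbf x,\mathbf y\in\mathcal D$,
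$$f(\mathbf y)\ge f(\mathbf x)+\nabla f(\mathbf x)^\top(\mathbf y-\mathbf x)+\frac12\sum_{i=1}^d\lambda_i(y_i-x_i)^2 .$$

**Assumption 1.** There are $G_i>0$ such that $|g_{t,i}|\le G_i$ for all $t$ and $i$.

**Assumption 2.** The set $\mathcal D$ is compact and convex, and $|x_i-y_i|\le D_i$ for all $\mathbf x,\mathbf y\in\mathcal D$, where $D_i>0$.

The setting of Wang et al. (2020a) is the case where $\lambda_i$, $G_i$ and $D_i$ do not depend on $i$. Our learner knows $\mathcal D$ and the $D_i$, but neither the $\lambda_i$ nor the $G_i$.

Let $\{\beta_t\}$ be a non-increasing momentum schedule in $[0,\beta]$, with $\beta<1$, and put
$$\kappa_t=\frac{1+\beta_t}{1-\beta_t},\qquad \kappa=\frac{1+\beta}{1-\beta}.$$

---

**Algorithm 1: AutoSAdam**

**Input:** $\{\beta_t\}$, $\delta>0$ (by default $\delta=1$), and $\mathbf x_1\in\mathcal D$.

**Initialize:** $\hat{\mathbf g}_0=\mathbf 0$, $M_{0,i}=L_{0,i}=0$, $W_{0,i}=\delta$, and $V_{0,i}(u)=\kappa D_i^2+(\kappa+\delta)(u-x_{1,i})^2$.

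For $t=1,2,\dots$, with Steps 3–5 performed for every $i$:

1. Observe $\mathbf g_t$ and set $\hat{\mathbf g}_t=\beta_t\hat{\mathbf g}_{t-1}+(1-\beta_t)\mathbf g_t$.
2. Set $\tilde{\mathbf g}_t=(\mathbf g_t+\beta_t\hat{\mathbf g}_{t-1})/(1+\beta_t)$.
3. Set $M_{t,i}=\max\{M_{t-1,i},\tilde g_{t,i}^2\}$. Choose a weight $w_{t,i}\ge0$ and set $W_{t,i}=W_{t-1,i}+w_{t,i}$.
4. Set $V_{t,i}(u)=V_{t-1,i}(u)+w_{t,i}(u-x_{t,i})^2$. Store this quadratic as $U_{t,i}+S_{t,i}(u-\bar x_{t,i})^2$, where $S_{t,i}=W_{t,i}+\kappa$.
5. Set
$$L_{t,i}=L_{t-1,i}+\tilde g_{t,i}^2\Big(\frac{\kappa_t}{W_{t,i}}+(3\kappa_t-2)\frac{(x_{t,i}-\bar x_{t,i})^2}{U_{t,i}}\Big)+6(\kappa-1)(M_{t,i}-M_{t-1,i}).$$
6. With $\boldsymbol\theta_t=\sum_{j\le t}\mathbf g_j-\frac{\beta_{t+1}}{1-\beta_{t+1}}\hat{\mathbf g}_t$, choose
$$\mathbf x_{t+1}\in\operatorname*{argmin}_{\mathbf x\in\mathcal D}\ \boldsymbol\theta_t^\top\mathbf x+\sum_{i=1}^d\sqrt{L_{t,i}V_{t,i}(x_i)}.$$

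---

To see the connection with SAdam, note that $\boldsymbol\theta_t=\sum_{j\le t}\hat{\mathbf g}_j$ for constant momentum, and that
$$\sqrt{LV}=\inf_{\alpha>0}\Big(\frac{V}{2\alpha}+\frac{\alpha L}{2}\Big).$$
Suppose we freeze $\alpha$, take $w_{t,i}=g_{t,i}^2$, and drop the constraint. Step 6 then becomes $x_{t+1,i}=x_{t,i}-\alpha\hat g_{t,i}/S_{t,i}$. This is (1) with $\beta_{2t}=1-1/t$ and offset $\delta+\kappa$. AutoSAdam instead minimizes over one $\alpha$ per coordinate together with the decision.

The algorithm stores $O(d)$ numbers. Step 6 minimizes a smooth separable convex function over $\mathcal D$ and replaces the weighted projection. On a box it takes $O(d)$ time. If $\theta^2<LS$, a coordinate of the solution is $\bar x-\theta\sqrt{U/(S(LS-\theta^2))}$ clipped to its interval. Otherwise it is an endpoint minimizing $\theta x$.

The following condition takes the place of SAdam's two conditions on $\beta_{2t}$.

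**Condition 1.** For all $t$ and $i$, $\ \tilde g_{t,i}^2/G_i^2\le w_{t,i}\le1$.

Since $|\tilde g_{t,i}|\le G_i$, it can be met without knowing $G_i$. Two valid choices are the second-moment weights $w_{t,i}=\tilde g_{t,i}^2/M_{t,i}$, with $0/0=0$, and the uniform weights $w_{t,i}=1$.

### 3.2 Theoretical Guarantees

**Theorem 1.** *Suppose Assumptions 1 and 2 and Condition 1 hold, and all losses are $\boldsymbol\lambda$-strongly convex. For any $\bar\kappa\in[1,\kappa]$, let*
$$\Gamma=\sum_{t=1}^T(\kappa_t-\bar\kappa)_+,\qquad H_i=\sum_{t=1}^T\frac{\tilde g_{t,i}^2}{G_i^2W_{t,i}}.$$
*Then AutoSAdam satisfies*
$$R(T)\le\sum_{i=1}^d\frac{G_i^2}{2\lambda_i}\Big(\bar\kappa H_i+(3\bar\kappa-2)\log(1+H_i)+7\Gamma\Big)+C_0,$$
*where*
$$C_0=\sum_{i=1}^d\left[\frac{3\kappa G_i^2}{\lambda_i}\Big(1+\log\Big(2+\frac{12G_i^2}{\lambda_i^2D_i^2}\Big)\Big)+\Big(\kappa+\frac\delta2\Big)\lambda_iD_i^2\right].$$

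The next corollary expresses this bound in terms of the gradients, for the two standard momentum schedules.

**Corollary 2.** *In Theorem 1, $H_i\le\log\big(1+\|\mathbf g_{1:T,i}\|^2/(\delta G_i^2)\big)$. With uniform weights, we also have $G_i^2H_i\le\sum_tg_{t,i}^2/(t+\delta)$. Moreover:*

1. *If $\beta_t=\beta\nu^{t-1}$ with $\nu\in[0,1)$, then*
$$R(T)\le\sum_{i=1}^d\frac{G_i^2}{2\lambda_i}\Big(H_i+\log(1+H_i)+\frac{14\beta}{(1-\beta)(1-\nu)}\Big)+C_0 .$$
2. *If $\beta_t=\beta$, then*
$$R(T)\le\frac{1+\beta}{1-\beta}\sum_{i=1}^d\frac{G_i^2}{2\lambda_i}\big(H_i+3\log(1+H_i)\big)+C_0 .$$

**Remark 1.** The coefficients of $\log\|\mathbf g_{1:T,i}\|^2$ compare as follows, where $\lambda_{\min}=\min_i\lambda_i$ and $G_\infty=\max_iG_i$.

| Result | Momentum | Coefficient | Needs curvature and gradient bounds |
|---|---|---|---|
| Wang et al. (2020a) | decaying | $G_\infty^2/(\lambda_{\min}(1-\beta)^4)$ | yes |
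| Corollary 2, part 1 | decaying | $G_i^2/(2\lambda_i)$ | no |
| Alacaoglu et al. (2020) | constant | $G_\infty^2/(\lambda_{\min}(1-\beta))$ | yes |
| Corollary 2, part 2 | constant | $(1+\beta)G_i^2/(2\lambda_i(1-\beta))$ | no |

The new coefficients are always smaller, although the additive constants need not be. Two examples show the size of the gain.

- Let $G_1=\lambda_1=1$, and $G_i=\lambda_i=1/d$ for $i\ge2$. The total coefficient of $\log T$ in part 1 is at most $1$. It is of order $d^2$ in the earlier SAdam bounds, and of order $d$ in the bounds for scalar-step OGD, Maler and full-matrix MetaGrad.
- Suppose $g_{t,i}\neq0$ with probability $p$ in each round. Uniform weights give $\mathbb EH_i\le p\log(1+T/\delta)$. The corresponding term for SAdam is about $\log(pT)$.

Theorem 1 rests on the following inequality, which needs neither curvature nor a gradient bound.

**Lemma 1.** *Under Assumption 2, for any vectors $\mathbf g_t$, any weights $w_{t,i}\ge0$ and any $\mathbf u\in\mathcal D$,*
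$$\sum_{t=1}^T\mathbf g_t^\top(\mathbf x_t-\mathbf u)\le\sum_{i=1}^d\sqrt{L_{T,i}V_{T,i}(u_i)}.$$

**Remark 2.** Take $\beta=0$, $\delta=1$ and $w_{t,i}=g_{t,i}^2$. Then $U_{T,i}\le(3+\|\mathbf g_{1:T,i}\|^2)D_i^2$, so (4) in Appendix A gives $L_{T,i}\le2\log(3+\|\mathbf g_{1:T,i}\|^2)$. Hence
$$\sum_{t=1}^T\mathbf g_t^\top(\mathbf x_t-\mathbf u)\le\sum_{i=1}^d\sqrt{2\Big(3D_i^2+\sum_{t=1}^Tg_{t,i}^2(x_{t,i}-u_i)^2\Big)\log\big(3+\|\mathbf g_{1:T,i}\|^2\big)}.$$
The second-order bound of coordinate-wise MetaGrad is therefore attainable on every compact convex set.

We next show that the worst case of Corollary 2, part 1, is optimal up to an additive constant. Call an algorithm *first-order* if it observes only $f_t(\mathbf x_t)$ and $\mathbf g_t$.

**Theorem 3.** *Let $\mathcal D=\prod_i[-D_i/2,D_i/2]$, $0<\lambda_i^0\le G_i/(2D_i)$ and $\varepsilon\in(0,1/2]$. There is a constant $C$, depending only on these parameters, with the following property. For every deterministic first-order algorithm and every $T\ge3$, there exist $\boldsymbol\lambda$ with $|\lambda_i-\lambda_i^0|\le\varepsilon\lambda_i^0$, and $\boldsymbol\lambda$-strongly convex losses with $|g_{t,i}|=G_i$, such that*
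$$R(T)\ge\sum_{i=1}^d\frac{G_i^2}{2\lambda_i}(\log T+\log\log T)-C .$$

Rescaled OGD has no $\log\log T$ term when $\boldsymbol\lambda$ is known exactly. That term is therefore the exact price of uncertainty about the curvature.

A sharper analysis of SAdam itself could not give our bound.

**Proposition 4.** *Let $\mathcal D=\prod_i[-D_i/2,D_i/2]$, and fix any $G_i,\lambda_i>0$. Run SAdam with any fixed $\alpha,\delta>0$, momentum $\beta\nu^{t-1}$, and $1-1/t\le\beta_{2t}\le1-\gamma/t$, where $\beta,\nu\in[0,1)$ and $\gamma\in(0,1]$. As $T\to\infty$, its worst-case regret on $\boldsymbol\lambda$-strongly convex losses satisfying Assumption 1 is at least*
$$(1-o(1))\,\frac d2\max_i\frac{G_i^2}{\lambda_i}\,\log T .$$

Finally, Wang et al. (2020a) ask for a data-dependent $O(d/T)$ rate in stochastic optimization. With a known modulus, Chen et al. (2018) obtain such a rate for Adagrad. AutoSAdam attains it without knowing the curvature, using doubling stages as in Hazan and Kale (2014).

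Stage $k=1,2,\dots$ runs Algorithm 1 for $n=2^k$ rounds, with uniform weights and $\delta=n/4$. It starts at $\mathbf y_{k-1}$, where $\mathbf y_0\in\mathcal D$ is arbitrary, and outputs the average $\mathbf y_k$ of its $n$ query points.

**Theorem 5.** *Let $F$ be $\boldsymbol\lambda$-strongly convex with minimizer $\mathbf x_*$ on $\mathcal D$. Suppose Assumptions 1 and 2 hold and, conditionally on the past, $\mathbb E\mathbf g_t=\nabla F(\mathbf x_t)$ and $\mathbb Eg_{t,i}^2\le\sigma_i^2$. Put $s_i^2=\sigma_i^2+\beta G_i^2$. After $T\ge2$ queries, the output $\mathbf y$ of the last completed stage satisfies*
$$\mathbb EF(\mathbf y)-F(\mathbf x_*)\le\frac{c\,\kappa}{T}\sum_{i=1}^d\left[\frac{s_i^2}{\lambda_i}\log\Big(e+\frac{s_i}{\lambda_iD_i}\Big)+\lambda_iD_i^2\right]$$
*for an absolute constant $c$.*

## 4 Conclusion and Future Work

AutoSAdam replaces the tuned step-size factor of SAdam by one learned factor per coordinate. Its regret adapts to the curvature, gradient scale and sparsity of each coordinate under arbitrary compact convex constraints. With decaying momentum, it is minimax optimal among deterministic first-order algorithms up to an additive constant.

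We have not shown that the factor $\kappa$ for constant momentum, or the constant $C_0$, is optimal. We have also not evaluated the method empirically. A natural next step is to adapt to an unknown non-diagonal curvature matrix.

## Appendix A: Proof of Theorem 1

Let $\mathbf u$ be the best decision in hindsight. Since $w_{t,i}\le1$,
$$\sum_t(x_{t,i}-u_i)^2\ge V_{T,i}(u_i)-V_{0,i}(u_i).$$
Definition 1 and Lemma 1 therefore give
$$R(T)\le\sum_{i=1}^d\Big(\underbrace{\sqrt{L_{T,i}V_{T,i}(u_i)}-\frac{\lambda_i}2V_{T,i}(u_i)}_{P_i}+\frac{\lambda_i}2V_{0,i}(u_i)\Big).\tag{2}$$
The last term in each summand is at most $(\kappa+\delta/2)\lambda_iD_i^2$. It remains to bound $P_i$. We fix $i$ and omit it from the notation.

Since $U_t=V_t(\bar x_t)=\min V_t$,
$$U_t=V_{t-1}(\bar x_t)+w_t(x_t-\bar x_t)^2\ge U_{t-1}+w_t(x_t-\bar x_t)^2.\tag{3}$$
Using $1-1/r\le\min\{1,\log r\}$, we obtain, for any nonnegative weights,
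$$\frac{w_t}{W_t}\le\min\Big\{1,\log\frac{W_t}{W_{t-1}}\Big\},\qquad\frac{w_t(x_t-\bar x_t)^2}{U_t}\le\min\Big\{1,\log\frac{U_t}{U_{t-1}}\Big\}.\tag{4}$$
Now sum Step 5 over $t$. Use (4) together with $\tilde g_t^2\le G^2w_t$, $\kappa_t\le\bar\kappa+(\kappa_t-\bar\kappa)_+$, $M_T\le G^2$ and $U_T\le V_T(u)$. This gives
$$L_T\le A+B\log\frac{V_T(u)}{U_0},\qquad A=G^2(\bar\kappa H+4\Gamma+6\kappa),\quad B=(3\bar\kappa-2)G^2,$$
where $U_0=\kappa D^2$. The next lemma eliminates $V_T(u)$.

**Lemma 2.** *Let $A,B\ge0$, $\lambda>0$, $V\ge U_0>0$ and $\eta=4/(\lambda^2U_0)$. Then*
$$\sqrt{V\big(A+B\log(V/U_0)\big)}-\frac\lambda2V\le\frac{A+B\log(1+2\eta A+\eta^2B^2)}{2\lambda}.$$

*Proof.* We may assume that the left side is positive. Then $y=V/U_0$ satisfies
$$y\le\eta(A+B\log y)\le\eta A+\eta B\sqrt y\le\eta A+\frac y2+\frac{\eta^2B^2}2,$$
so $y\le2\eta A+\eta^2B^2$. By the AM–GM inequality, the left side is at most $(A+B\log y)/(2\lambda)$. ∎

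Let $\rho=G^2/(\lambda D)^2$. For our $A$ and $B$, we have $2\eta A\le48\rho(1+H)(1+\Gamma/\kappa)$ and $\eta B\le12\rho$. Thus
$$1+2\eta A+\eta^2B^2\le(1+H)(1+\Gamma/\kappa)(2+12\rho)^2 .$$
Since $B\le3\kappa G^2$ and $\kappa\log(1+\Gamma/\kappa)\le\Gamma$, Lemma 2 yields
$$P\le\frac{G^2}{2\lambda}\Big(\bar\kappa H+(3\bar\kappa-2)\log(1+H)+7\Gamma+6\kappa\big(1+\log(2+12\rho)\big)\Big).$$
Substituting into (2) proves the theorem. ∎

## Appendix B: Proof of Corollary 2

Convexity of the square gives, in each coordinate,
$$\tilde g_t^2\le g_t^2+\frac{\beta_t}{1+\beta_t}(\hat g_{t-1}^2-g_t^2),\qquad(1-\beta_t)(\hat g_{t-1}^2-g_t^2)\le\hat g_{t-1}^2-\hat g_t^2 .$$
Hence
$$\tilde g_t^2\le g_t^2+\frac{\beta_t}{1-\beta_t^2}(\hat g_{t-1}^2-\hat g_t^2).$$
The factor $\beta_t/(1-\beta_t^2)$ is non-increasing, and $\hat g_0=0$. Summation by parts therefore shows that, for every non-increasing sequence $c_t\ge0$,
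$$\sum_tc_t\tilde g_t^2\le\sum_tc_tg_t^2.\tag{5}$$

Let $Z_t=\delta+\sum_{j\le t}\tilde g_j^2/G^2$. Condition 1 gives $W_t\ge Z_t$, so
$$H\le\sum_t\frac{Z_t-Z_{t-1}}{Z_t}\le\log\frac{Z_T}\delta.$$
The first bound on $H$ follows from (5) with $c_t=1$. The bound for uniform weights is (5) with $c_t=1/(t+\delta)$.

For part 1, take $\bar\kappa=1$. Then $\Gamma=\sum_t2\beta_t/(1-\beta_t)\le2\beta/((1-\beta)(1-\nu))$. For part 2, take $\bar\kappa=\kappa$, so that $\Gamma=0$. ∎

## Appendix C: Proof of Lemma 1

The main step is a one-dimensional inequality. It holds for every real $y$, which is why the shape of $\mathcal D$ does not matter.

**Lemma 3.** *Fix $t$ and $i$. Write $x=x_{t,i}$, $\tilde g=\tilde g_{t,i}$, $a=\sqrt{L_{t-1,i}}$, $b=\sqrt{L_{t,i}}$ and $\phi=\sqrt{V_{t,i}}$. For every $y\in\mathbb R$ and $v=x+\beta_t(y-x)$,*
$$(1+\beta_t)|\tilde g|\,|y-x|\le b\phi(y)-a\phi(v)-a\phi'(x)(y-v).\tag{6}$$

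*Proof.* Write $U,S,W,\bar x$ for the quantities with index $(t,i)$.

**Reduction to an angle.** The affine map $z(u)=(\sqrt U,\sqrt S(u-\bar x))\in\mathbb R^2$ satisfies $\|z(u)\|=\phi(u)$. Let $\omega\in[0,\pi)$ be the angle between $z(x)$ and $z(y)$, and set
$$X=\phi(x),\quad Y=\phi(y),\quad\chi=\frac XY,\quad k=\sqrt{\frac SU}\,|x-\bar x|,\quad\mu=(1+\beta_t)|\tilde g|\sqrt{\frac{1+k^2}S}.$$
Computing the cross product gives $XY\sin\omega=\sqrt{US}\,|y-x|$. Since $X^2=U(1+k^2)$, the left side of (6) equals $Y\mu\sin\omega$.

Define
$$E(u)=\phi(u)-\phi(x)-\phi'(x)(u-x)=\|z(u)\|-\frac{\langle z(x),z(u)\rangle}X .$$
Then $E(y)=Y(1-\cos\omega)$, and the right side of (6) equals $(b-a)Y+a(E(y)-E(v))$.

Put $N=(1-\beta_t)X+\beta_tY$. Since $z(v)=(1-\beta_t)z(x)+\beta_tz(y)$,
$$\|z(v)\|^2=N^2-2\beta_t(1-\beta_t)XE(y),\qquad\frac{\langle z(x),z(v)\rangle}X=N-\beta_tE(y).$$
The inequality $\sqrt{N^2-2r}\le N-r/N$ now gives $E(v)\le(\beta_t^2Y/N)E(y)$. Let $c=1-\beta_t^2Y/N\in[1-\beta_t,1]$. It suffices to prove
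$$\mu\sin\omega\le b-a+ca(1-\cos\omega).\tag{7}$$

**A sufficient condition.** By Cauchy–Schwarz and concavity of the square root,
$$\mu\sin\omega+ca\cos\omega+(1-c)a\le c\sqrt{a^2+\mu^2/c^2}+(1-c)a\le\sqrt{a^2+\mu^2/c}.$$
Thus (7) holds whenever
$$\mu^2/c\le b^2-a^2.\tag{8}$$
We suppose that (7) fails and derive (8), which is a contradiction. Note that failure of (7) forces $\tilde g\ne0$, and hence $b>0$.

**Bounding $1/c$.** We have
$$\frac1c=1+\frac{\beta_t^2}{(1-\beta_t)(\beta_t+\chi)} .$$
This is convex and non-increasing in $\chi>0$. It tends to $1/(1-\beta_t)$ as $\chi\to0$ and equals $1/(1-\beta_t^2)$ at $\chi=1$. So $1/c\le(1+\beta_tm)/(1-\beta_t^2)$, where $m=(1-\chi)_+\le1$. Consequently,
$$\frac{\mu^2}c\le\frac{\kappa_t\tilde g^2}S(1+\beta_tm)(1+k^2).\tag{9}$$
We claim that
$$(1+\beta_tm)(1+k^2)\le1+(1+2\beta_t)k^2+\frac\kappa S.\tag{10}$$
For $k\ge1$ this follows from $m\le1$.

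Suppose $k<1$. Let $\zeta=\min\{1,1-\cos\omega\}$, so that $\sin^2\omega\le2\zeta$. The right side of (7) is at least $cb\zeta$. Its failure therefore gives $\mu\sqrt{2\zeta}>(1-\beta_t)b\zeta$, and so
$$\zeta\le\frac{2\mu^2}{(1-\beta_t)^2b^2}\le\frac{4\kappa_t^2\tilde g^2}{Sb^2}.$$
Step 5 ensures $b^2\ge6(\kappa-1)\tilde g^2\ge6\beta_t\kappa_t\tilde g^2$. Thus $\frac32\beta_t\zeta\le\kappa/S$.

Let $\varphi$ be the polar angle of $z(x)$, so that $|\tan\varphi|=k$. The vectors $z(x)$ and $z(y)$ have equal first entries, so
$$\chi=\frac{\cos(\varphi\pm\omega)}{\cos\varphi}\ge\cos\omega-k\sin\omega .$$
Using $k\sin\omega\le k^2+\frac14\sin^2\omega$ and $m\le1$, we get $m\le k^2+\frac32\zeta$. Therefore
$$(1+\beta_tm)(1+k^2)\le1+(1+\beta_t)k^2+\beta_tm\le1+(1+2\beta_t)k^2+\frac\kappa S,$$
which proves (10).

**Conclusion.** We have $(1+\kappa/S)/S\le1/(S-\kappa)=1/W$ and $\kappa_t(1+2\beta_t)\le3\kappa_t-2$. By (9), (10) and Step 5,
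$$\frac{\mu^2}c\le\tilde g^2\Big(\frac{\kappa_t}W+(3\kappa_t-2)\frac{(x-\bar x)^2}U\Big)\le b^2-a^2 .$$
This is (8). ∎

We now prove Lemma 1. Define the differentiable convex functions
$$\psi_t(\mathbf x)=\sum_i\sqrt{L_{t,i}V_{t,i}(x_i)},\qquad\Phi_t(\mathbf x)=\psi_t(\mathbf x)+\sum_{j\le t}\mathbf g_j^\top(\mathbf x-\mathbf x_j).$$
The lemma states that $\Phi_T\ge0$ on $\mathcal D$. We argue by induction, starting from $\Phi_0=0$.

By Step 6, $\mathbf x_t$ minimizes $\Phi_{t-1}(\mathbf x)-\frac{\beta_t}{1-\beta_t}\hat{\mathbf g}_{t-1}^\top\mathbf x$ over $\mathcal D$. This also holds for $t=1$, when the function is zero. Take any $\mathbf y\in\mathcal D$ and let $\mathbf v=\mathbf x_t+\beta_t(\mathbf y-\mathbf x_t)\in\mathcal D$. Since $\mathbf y-\mathbf v=(1-\beta_t)(\mathbf y-\mathbf x_t)$, first-order optimality gives
$$\nabla\Phi_{t-1}(\mathbf x_t)^\top(\mathbf y-\mathbf v)\ge\beta_t\hat{\mathbf g}_{t-1}^\top(\mathbf y-\mathbf x_t).$$
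Because $\Phi_{t-1}-\psi_{t-1}$ is affine, it follows that
$$\Phi_t(\mathbf y)-\Phi_{t-1}(\mathbf v)\ge\psi_t(\mathbf y)-\psi_{t-1}(\mathbf v)-\nabla\psi_{t-1}(\mathbf x_t)^\top(\mathbf y-\mathbf v)+(1+\beta_t)\tilde{\mathbf g}_t^\top(\mathbf y-\mathbf x_t).$$
We have $V_{t-1,i}\le V_{t,i}$, and the two quadratics have the same value and derivative at $x_{t,i}$. By Lemma 3, each coordinate therefore contributes a nonnegative amount to the right side. Hence $\Phi_t(\mathbf y)\ge\Phi_{t-1}(\mathbf v)\ge0$. ∎

## Appendix D: Proof of Theorem 3

As in Abernethy et al. (2008), we use quadratic losses,
$$f_t(\mathbf x)=\mathbf g_t^\top(\mathbf x-\mathbf x_t)+\frac12\sum_i\lambda_i(x_i-x_{t,i})^2,\qquad g_{t,i}\in\{-G_i,G_i\}.\tag{11}$$
The feedback does not depend on $\boldsymbol\lambda$. Against a deterministic algorithm, we may therefore generate the gradients first and choose $\boldsymbol\lambda$ afterwards.

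The regret against $\mathbf u$ is a sum over coordinates. After rescaling a coordinate and its loss, we may assume that its interval is $[-1,1]$, that $G=1$, and that $\lambda^0\le1/4$. Its contribution is
$$\mathcal R(\lambda,u)=\sum_t\Big(g_t(x_t-u)-\frac\lambda2(x_t-u)^2\Big).$$
Both $\mathcal R$ and $G^2/\lambda$ change by the same factor under the rescaling.

**The adversary.** The adversary fits $(\lambda,\lambda u)$ by ridge regression, and we use the standard identities for that recursion (Vovk, 2001; Azoury and Warmuth, 2001). In each coordinate, put $K=8d/(\varepsilon\lambda^0)^2$, $\mathbf z_0=(\lambda^0,0)$ and $\mathbf r_t=(x_t,-1)$. Define
$$A_t=KI+\sum_{j\le t}\mathbf r_j\mathbf r_j^\top,\qquad\mathbf z_t=A_t^{-1}\Big(K\mathbf z_0+\sum_{j\le t}g_j\mathbf r_j\Big),\qquad N_t=\mathbf z_t^\top A_t\mathbf z_t .$$
Let $p_t$ be $\mathbf z_{t-1}^\top\mathbf r_t$ clipped to $[-1,1]$, and draw $g_t\in\{-1,1\}$ with conditional mean $p_t$. Write
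$$\xi_t=g_t-p_t,\qquad\ell_t=\mathbf r_t^\top A_{t-1}^{-1}\mathbf r_t\le1,\qquad P=\sum_{t\le T}p_t^2 .$$

Let $E_t=A_{t-1}^{-1}-A_t^{-1}$. The Sherman–Morrison formula gives $\|A_t^{-1}\mathbf r_t\|^2\le\operatorname{tr}E_t$ and $\ell_t^2/(1+\ell_t)=\mathbf r_t^\top E_t\mathbf r_t\le2\operatorname{tr}E_t$. Therefore
$$\sum_t\|A_t^{-1}\mathbf r_t\|^2\le\frac2K,\qquad\sum_t\frac{\ell_t^2}{1+\ell_t}\le\frac4K.\tag{12}$$
Each of the following events fails with probability at most $1/(4d)$.

- (a) $\max_{t\le T}\|\sum_{j\le t}A_j^{-1}\mathbf r_j\xi_j\|\le\varepsilon\lambda^0$. This follows from Doob's inequality and (12).
- (b) $(\sum_t\xi_t)^2\le4dT$. This follows from Chebyshev's inequality.
- (c) $\sum_t\frac{2p_t\xi_t}{1+\ell_t}\ge-\frac P4-8\log(4d)$. Indeed, Hoeffding's lemma shows that $\exp\big(-\frac18\sum_t\frac{2p_t\xi_t}{1+\ell_t}-\frac P{32}\big)$ has mean at most $1$, and Markov's inequality applies.

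By a union bound, some realization satisfies all three events in all coordinates. Fix such a realization.

**The curvature and the comparator.** When $p_t$ is not clipped, $\mathbf z_t-\mathbf z_{t-1}=A_t^{-1}\mathbf r_t\xi_t$. Also, $\|\mathbf z_{t-1}-\mathbf z_0\|\le\varepsilon\lambda^0$ implies $|\mathbf z_{t-1}^\top\mathbf r_t|<1$. By (a) and induction, clipping never occurs and $\|\mathbf z_T-\mathbf z_0\|\le\varepsilon\lambda^0$.

We may thus write $\mathbf z_T=(\lambda,\lambda u)$ with $|\lambda-\lambda^0|\le\varepsilon\lambda^0$ and $|u|\le\varepsilon/(1-\varepsilon)\le1$. For this choice,
$$2\lambda\mathcal R(\lambda,u)=\sum_t\big(2g_t\mathbf z_T^\top\mathbf r_t-(\mathbf z_T^\top\mathbf r_t)^2\big)=N_T-N_0+K\|\mathbf z_T-\mathbf z_0\|^2\ge N_T-N_0.\tag{13}$$

**Growth of $N_t$.** The Sherman–Morrison formula and $g_t^2=1$ give
$$N_t-N_{t-1}=1-\frac{(g_t-p_t)^2}{1+\ell_t}=\frac{\ell_t+p_t^2+2p_t\xi_t}{1+\ell_t}.$$
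We also have $\frac{\ell}{1+\ell}\ge\log(1+\ell)-\frac{\ell^2}{1+\ell}$ and $\prod_t(1+\ell_t)=\det A_T/K^2$. By (12) and (c),
$$N_T-N_0\ge\log\frac{\det A_T}{K^2}+\frac P4-\frac4K-8\log(4d).\tag{14}$$

The lower-right entry of $A_T$ is $K+T$. Its Schur complement $J=\det A_T/(K+T)$ is at least $K\ge1$. The second entry of $A_T\mathbf z_T$ is $-\sum_tg_t$, so completing the square gives
$$N_T=J\lambda^2+\frac{(\sum_tg_t)^2}{K+T}\le J+2P+8d=:Z .$$
Here we used $\lambda\le1$, event (b), and $(\sum_tp_t)^2\le TP$.

Since $J\ge1$,
$$\log J+P/4\ge\log(J+P/4)\ge\log\frac Z{16d}.$$
Thus (14) implies
$$N_T-N_0\ge\log T+\log Z-C'$$
for some $C'>0$ depending only on $K$ and $d$. As $Z\ge N_T$ and $Z\ge1$, this in turn gives $(1+C')Z\ge\log T$. Hence
$$N_T-N_0\ge\log T+\log\log T-C'-\log(1+C').$$
Combine this with (13), use $\lambda\ge\lambda^0/2$ for the constant terms, undo the rescaling, and sum over the coordinates. ∎

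## Appendix E: Proof of Proposition 4

Use the losses (11) and the comparator $\mathbf 0$. On a box the coordinates of SAdam evolve separately, and each contributes $\sum_t(g_tx_t-\lambda x_t^2/2)$.

Since $|g_t|=G$, we have $v_t=G^2(1-\prod_{j\le t}\beta_{2j})\uparrow G^2$. Thus the inverse step size $h_t=(tv_t+\delta)/\alpha$ is increasing, with $h_t\sim G^2t/\alpha$. Also $|\hat g_t-g_t|\le2G\nu^{t-1}$.

We say that we *steer to* an interior point $c$ if we take $g_t=G$ when $x_t\ge c$ and $g_t=-G$ otherwise. For large $t$, the iterate then moves toward $c$ by $(1+o(1))\alpha/(Gt)$, and the projection is inactive. These steps vanish and are not summable, so $x_t\to c$.

**Case 1: $\alpha\ge\max_iG_i^2/\lambda_i$.** Steer every coordinate to $0$. Since $|x_t|+|x_{t+1}|\ge(1-o(1))\alpha/(Gt)$ and $x_t\to0$, each coordinate contributes
$$\sum_t\Big(G|x_t|-\frac\lambda2x_t^2\Big)\ge(1-o(1))\frac\alpha2\log T .$$
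Summing over the coordinates gives the claim.

**Case 2: $\alpha<G^2/\lambda$ in some coordinate.** Steer the other coordinates to $0$, so that their contributions are eventually nonnegative. In this coordinate, steer to a small $c>0$ until $n=\lfloor Te^{-cG/\alpha}\rfloor$, and take $g_t=G$ afterwards.

Summation by parts and $x_t\to c$ give
$$\sum_{t\le n}g_t=\sum_{t\le n}h_t(x_t-x_{t+1})+O(1)=o(n).$$
The first phase therefore contributes $-\lambda c^2n/2+o(n)$.

In the second phase, $x_t=c-(\alpha/G)\log(t/n)+o(1)$ uniformly. Hence $-o(1)\le x_t\le c+o(1)$, and
$$\sum_{n<t\le T}x_t=\frac{n\alpha}G\Big(e^{cG/\alpha}-1-\frac{cG}\alpha\Big)+o(n)\ge\frac{nc^2G}{2\alpha}-o(n).$$
For $c<2G/\lambda$, the two phases together contribute at least
$$\frac{nc^2}2\Big(\frac{G^2}\alpha-\lambda-\frac{\lambda cG}{2\alpha}\Big)-o(n).$$
This is $\Omega(T)$ for a sufficiently small fixed $c$. ∎

## Appendix F: Proof of Theorem 5

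Consider stage $k$, of length $n=2^k$, and fix a coordinate. With uniform weights, $\bar x_t$ and $U_t$ are determined before $g_t$ is drawn. Since $\tilde g_t^2\le g_t^2+\beta G^2$, the conditional mean of $\tilde g_t^2$ is at most $s^2$. Furthermore,
$$\sum_{t\le n}\frac1{W_t}\le\log5\le2,\qquad6(\kappa-1)G^2\le12\kappa s^2 .$$
Write $V=V_n(x_*)$. Step 5, inequality (4) and Jensen's inequality give
$$\mathbb EL_n\le14\kappa s^2+3\kappa s^2\log\frac{\mathbb EV}{U_0}.$$
By Cauchy–Schwarz, $\mathbb E\sqrt{L_nV}\le\sqrt{\mathbb EL_n\,\mathbb EV}$. Applying Lemma 2 to $\mathbb EV$, we obtain
$$\mathbb E\Big[\sqrt{L_nV}-\frac\lambda2V\Big]\le c_1\frac{\kappa s^2}\lambda\log\Big(e+\frac s{\lambda D}\Big)$$
for an absolute constant $c_1$.

Let $\Delta_k=\mathbb EF(\mathbf y_k)-F(\mathbf x_*)$ and
$$C_1=\kappa\sum_i\Big[c_1\frac{s_i^2}{\lambda_i}\log\Big(e+\frac{s_i}{\lambda_iD_i}\Big)+\lambda_iD_i^2\Big].$$
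Take expectations in Lemma 1. Unbiasedness, Definition 1 and convexity of $F$ give, as in (2),
$$n\Delta_k\le C_1+\frac n4\,\mathbb E\sum_i\frac{\lambda_i}2(y_{k-1,i}-x_{*,i})^2 .$$
For $k=1$, the last term is at most $C_1$. For $k\ge2$, strong convexity and optimality of $\mathbf x_*$ bound it by $(n/4)\Delta_{k-1}$, so that
$$2^k\Delta_k\le C_1+\tfrac12\,2^{k-1}\Delta_{k-1}.$$
By induction, $2^k\Delta_k\le2C_1$ for all $k$. The last completed stage has $2^k\ge T/4$, so its expected error is at most $8C_1/T$. ∎
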